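\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Strongly Convex Principal Component Pursuit with\\ Arbitrary Lost Measurements: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear measurements of a low-rank matrix can be lost, in the worst possible directions, before strongly convex programming stops recovering it. Let $L_0=U\Sigma V^*$ be an $n\times n$ matrix of rank $r$ with random singular vectors, and let $\tau\in(0,\infty]$ be the penalty parameter. We first show that the sharp threshold is
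\[
p_*=\frac{(n-r)^2}{n-r+\|UV^*+L_0/\tau\|_F^2}.
\]
Below it, any fixed subspace of measurements may be lost, with no randomness or incoherence condition on the subspace. Above it, erasing entries of one row defeats the program. Second, we prove that the same threshold governs principal component pursuit with sparse errors, under one condition on the subspace whose order cannot be improved. Solving for $\tau$ gives the critical penalty parameter in closed form.
\end{abstract}

\section{Introduction}

Data matrices in imaging and statistics often have the form $M=L_0+S_0$, where $L_0\in\R^{n\times n}$ has low rank and $S_0$ is sparse. Cand\`es, Li, Ma and Wright \cite{CLMW} and Chandrasekaran et al.\ \cite{CSPW} showed that the two parts can be separated by principal component pursuit,
\begin{equation}\label{pcp}
\text{minimize }\ \|L\|_*+\lambda\|S\|_1\qquad\text{subject to }\ L+S=M.
\end{equation}
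When the data also depend linearly on $p$ unknown nuisance parameters, as in linearized image alignment, only the projection of $M$ onto a subspace $Q$ of codimension $p$ can be used \cite{GMWM}.

Thresholding algorithms such as that of \cite{CCS} solve strongly convex versions of these programs, which contain a quadratic term of weight $1/(2\tau)$. Zhang, Cai, Cheng and Zhu \cite{ZCCZ} proved that a finite $\tau$ preserves exact recovery in \eqref{pcp}. You, Wan and Liu \cite{YWL} extended this to $p=O(n)$ lost measurements, assuming that $Q$ is uniformly random.

That assumption is the main limitation of the theory, because $Q$ is dictated by the application. The compressive guarantee of \cite{WGMM} and the sharp thresholds of \cite{ALMT} make the same assumption. The results of \cite{LY,TV} assume restricted isometry or similar properties, and those of \cite{BJ,BV,CJSC} concern subspaces spanned by matrix entries. Ganesh, Min, Wright and Ma \cite{GMWM} treat deterministic subspaces, but only incoherent ones of fixed codimension, and they ask whether $p$ can be of order $n$.

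In this paper the subspace is arbitrary and the singular vectors of $L_0$ are random. We show that order $n$ is exactly the scale on which \emph{every} subspace is harmless, and we find the constant. The threshold is the number $p_*$ in \eqref{pstar} below, and the worst measurements to lose are entries of a single row (Theorem \ref{thm:main}). For nuclear norm minimization, $p_*=(n-r)^2/n$. No method can always tolerate more than $n-r$ losses, so the convex program is asymptotically optimal when $r=o(n)$. The threshold persists under sparse errors (Theorem \ref{thm:pcp}). In the whole range $p=O(n)$ of \cite{YWL}, we also replace the randomness of $Q$ by bounds on two easily computed numbers (Theorem \ref{thm:load}). This answers the question of \cite{GMWM} for matrices with random singular vectors. We know of no earlier sharp recovery threshold that holds over all measurement subspaces.

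Our starting point is the main lemma of \cite{YWL}, which bounds a least squares certificate $W^Q$ through its Frobenius norm. For a random subspace this step is wasteful. For the worst subspace it turns out to lose nothing, and our main work is to find the largest possible size of $\|W^Q\|_F$.

\subsection{Basic problem formulations}

Fix a subspace $Q\subset\R^{n\times n}$, and put $N=Q^\perp$ and $p=\dim N\ge1$. We study
\begin{equation}\label{scp}
\begin{aligned}
&\text{minimize}&&\|L\|_*+\lambda\|S\|_1+\frac1{2\tau}\|L\|_F^2+\frac1{2\tau}\|S\|_F^2\\
&\text{subject to}&&\cP_Q(L+S)=\cP_Q(L_0+S_0),
\end{aligned}
\end{equation}
and its version without errors,
\begin{equation}\label{low}
\text{minimize }\ \|L\|_*+\frac1{2\tau}\|L\|_F^2\qquad\text{subject to }\ \cP_QL=\cP_QL_0 .
\end{equation}
The value $\tau=\infty$ is allowed. The two closest earlier results are listed for comparison. Both concern a fixed $\mu$-incoherent $L_0$ of rank $r$, errors with random support of small constant density, and $\lambda=n^{-1/2}$. Neither is used in our proofs.

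\begin{theorem}[\cite{YWL}]
Let $N$ be uniformly random, $p<C_pn$ and $r<C_rn/(\mu\log^2n)$. If $\tau\ge8\sqrt{15}\,\|M\|_F/(3\lambda)$, then \eqref{scp} recovers $(L_0,S_0)$ with high probability.
\end{theorem}

\begin{theorem}[\cite{GMWM}, Theorem 2]
Fix $p$ and $\nu$. Suppose that $N$ has an orthonormal basis of matrices of operator norm at most $\sqrt{\nu/n}$. If
\[
r<C_r\min\Big\{\Big(\frac n{\nu^2p^2}\Big)^{1/2},\ \Big(\frac n{\nu\mu p}\Big)^{1/3},\ \frac n{\mu\log n}\Big\},
\]
then \eqref{scp} with $\tau=\infty$ recovers $(L_0,S_0)$ with high probability.
\end{theorem}

We use the random orthogonal model of \cite{CR}. Thus $L_0=U\Sigma V^*$, where $\Sigma$ is any fixed positive diagonal $r\times r$ matrix, and $U,V$ are independent and uniformly distributed among $n\times r$ matrices with orthonormal columns. The errors are $S_0=\cP_\Omega\bar S$. Here $\bar S$ is any fixed matrix, and $\Omega\sim\mathrm{Ber}(\rho)$ contains each position independently with probability $\rho$ and is independent of $(U,V)$. The subspace is fixed before $L_0$ is drawn. This is necessary, since $N=\mathrm{span}(L_0)$ hides $L_0$ completely.

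Put
\begin{equation}\label{pstar}
\begin{gathered}
D=I+\Sigma/\tau,\qquad Z=UDV^*=UV^*+L_0/\tau,\\
d=\|D\|,\qquad \xi=\|D\|_F,\qquad p_*=\frac{(n-r)^2}{n-r+\xi^2}.
\end{gathered}
\end{equation}
The numbers $d,\xi,p_*$ are deterministic. For an orthonormal basis $E_1,\dots,E_p$ of $N$, define
\[
\gamma(Q)=\max_{i,j}\|\cP_N(e_ie_j^*)\|_F^2,\qquad
t(Q)=\max\Big\{\Big\|\sum_\alpha E_\alpha E_\alpha^*\Big\|,\ \Big\|\sum_\alpha E_\alpha^*E_\alpha\Big\|\Big\}.
\]
The number $t(Q)\le\min(p,n)$ does not depend on the basis. If $N$ is spanned by entries, it is the largest number of entries lost from a row or a column.

\subsection{Contents and Notations}

We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms, $\|X\|_1$ and $\|X\|_\infty$ for the entrywise norms, and $|x|$ for Euclidean length. For a position $\omega=(i,j)$ we put $e_\omega=e_ie_j^*$. A set of positions also denotes the space of matrices supported on it. Let
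\[
k=n-r,\qquad\theta=r/n,\qquad T=\{UB^*+AV^*:A,B\in\R^{n\times r}\},\qquad\Gamma=Q\cap T^\perp .
\]
We realize $U=U_1$ and $V=V_1$ as the last $r$ columns of independent Haar matrices $[U_0,U_1]$ and $[V_0,V_1]$ in $SO(n)$. The four blocks of a matrix $X$ are $X^{ab}=U_a^*XV_b$, so that $\|\cP_{T^\perp}X\|_F=\|X^{00}\|_F$.

Throughout, $\eps\in(0,1/2)$ and $C_p\ge1$ are fixed, and
\[
1\le r\le(1-\eps)n,\qquad p\le C_pn .
\]
Positive constants $c,C$ depend only on $\eps$ and $C_p$ and may change from line to line. The dimension $n$ is sufficiently large in terms of $\eps$ and $C_p$. From now on, ``with high probability'' means with probability at least $1-Cn^{-10}$.

Section 2 collects known tools and proves the key estimate for $W^Q$. Section 3 proves the recovery theorems and derives the choice of $\tau$. Section 4 concludes.

\section{Important Lemmas}

We begin with four known results, in which the constants are absolute.

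\begin{lemma}[\cite{Mec}, Theorem 5.17]\label{lem:conc}
Let $f$ be $\ell$-Lipschitz in the Frobenius metric on a product of copies of $SO(m)$, $m\ge3$. Under Haar measure, $\PP(|f-\E f|>u\ell)\le2e^{-cmu^2}$ for all $u>0$.
\end{lemma}

\begin{lemma}[\cite{Tro}, Theorem 1.1]\label{lem:tropp}
Let $K$ be a symmetric $m\times m$ matrix with zero diagonal. Let $P$ be a coordinate projection that keeps each coordinate independently with probability $\delta$. For $q\ge\max(2,2\log m)$,
\[
(\E\|PKP\|^q)^{1/q}\le C\Big(q\|K\|_\infty+\sqrt{\delta q}\,\max_j|Ke_j|+\delta\|K\|\Big).
\]
\end{lemma}

\begin{lemma}[\cite{BvH}]\label{lem:bvh}
Let $G$ be a standard Gaussian $n\times n$ matrix. If $\Lambda$ has at most $s$ positions in each row and column, then $\E\|\cP_\Lambda G\|\le C\sqrt{s+\log n}$.
\end{lemma}

A \emph{flattening} of a multilinear form is the matrix obtained by dividing its arguments into two nonempty groups, which index the rows and the columns.

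\begin{lemma}[\cite{HP}; see \cite{BLNV}, Theorem 2.4]\label{lem:chaos}
Consider a form in four arguments, each of dimension at most $n^2$, whose flattenings have operator norm at most $a$. Insert independent standard Gaussian vectors in two arguments. The expected operator norm of the remaining bilinear form is at most $Ca\log n$.
\end{lemma}

\emph{Construction of $W^Q$.} Regard $\cG=\cP_N\cP_{T^\perp}\cP_N$ as an operator on $N$, and let
\[
\sigma=\min\{\|X^{00}\|_F:X\in N,\ \|X\|_F=1\}.
\]
Its smallest eigenvalue is $\sigma^2$. When $\sigma>0$, define
\[
W^Q=-\cP_{T^\perp}\cG^{-1}\cP_NZ .
\]
This is the matrix of least Frobenius norm in $T^\perp$ for which $Z+W^Q\in Q$. It is the certificate of \cite{GMWM,YWL} with the constraint on $\Omega$ removed. Its norm is
\begin{equation}\label{wdef}
w:=\|W^Q\|_F=\max_{0\ne X\in N}\frac{\ip ZX}{\|X^{00}\|_F}.
\end{equation}

We first need rough bounds that hold for every $N$. Put $\bar r=r+\log n$.

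\begin{lemma}\label{lem:rough}
\emph{(a)} If $k-p\ge\eps^2n$, there is a constant $\sigma_0>0$ such that $\PP(\sigma<\sigma_0)\le e^{-n}$. Moreover $\E\sigma^{-4}\le C$.

\emph{(b)} For each fixed $X$ with $\|X\|_F\le1$, with probability at least $1-3n^{-20}$,
\[
\|X^{11}\|_F\le C\bar r/n,\qquad\|\cP_TX\|_F\le C\sqrt{\bar r/n}.
\]

\emph{(c)} With high probability, $\|X^{11}\|_F\le C\sqrt{\bar r/n}\,\|X\|_F$ for all $X\in N$.
\end{lemma}

\begin{proof}
Let $\beta_a=|V_a^*e_1|^2$, so that $\beta_0\sim\mathrm{Beta}(k/2,r/2)$ and $\beta_1=1-\beta_0$. If $\|X\|_F=1$, the singular value decomposition writes $\|XV_a\|_F^2$ as a convex combination of variables distributed as $\beta_a$. Apply Jensen's inequality in $V$ and then in $U$. For $s\le0$ or $s\ge1$ this gives
\begin{equation}\label{jensen}
\E\|XV_a\|_F^{2s}\le\E\beta_a^s,\qquad\E\|X^{aa}\|_F^{2s}\le(\E\beta_a^s)^2 .
\end{equation}

(a) Take $q=p+\eps^2n/2\le k-1$. The beta function satisfies $B(\frac{k-q}2,\frac r2)\le\pi$. It also satisfies $B(\frac k2,\frac r2)\ge2^{-n-1}$, as one sees by integrating over $[1/4,3/4]$. Hence $\E\beta_0^{-q/2}\le2\pi\,2^n$.

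For $0<u<1$, take a $u$-net of the unit sphere of $N$ with at most $(3/u)^p$ points. If $\sigma\le u$, some point $X$ of the net has $\|X^{00}\|_F\le2u$. By \eqref{jensen} and Markov's inequality,
\[
\PP(\sigma\le u)\le(3/u)^p(2u)^q\,4\pi^2\,4^n\le(Cu)^{\eps^2n/2}.
\]
Both claims follow.

(b) Take $q=\lceil20\bar r\rceil$. Then
\[
\E\beta_1^q=\prod_{j=0}^{q-1}\frac{r+2j}{n+2j}\le(C\bar r/n)^q.
\]
Now use \eqref{jensen}, Markov's inequality and $\|\cP_TX\|_F^2\le\|U^*X\|_F^2+\|XV\|_F^2$.

(c) We compare a maximum with a high moment, as in \cite{Bar}. Let $a$ be the norm of the map $X\mapsto X^{11}$ on $N$. With the same $q$, the average of $\|X^{11}\|_F^{2q}$ over the unit sphere of $N$ is at least
\[
a^{2q}\prod_{j=0}^{q-1}\frac{1+2j}{p+2j}\ge a^{2q}\Big(\frac q{e(p+2q)}\Big)^q\ge a^{2q}(c\bar r/n)^q .
\]
By \eqref{jensen}, the expectation of this average is at most $(C\bar r/n)^{2q}$. Thus $\E a^{2q}\le(C\bar r/n)^q$, and Markov's inequality applies.
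\end{proof}

The sharp constant comes from the next lemma. When $\sigma>0$, choose a basis $X_1,\dots,X_p$ of $N$ whose blocks $X_\alpha^{00}$ are orthonormal. Define
\[
s_{ab}=\sum_\alpha\|X_\alpha^{ab}\|_F^2,\qquad
t_1=\Big\|\sum_\alpha X_\alpha^{00}(X_\alpha^{00})^*\Big\|,\qquad
t_2=\Big\|\sum_\alpha(X_\alpha^{00})^*X_\alpha^{00}\Big\| .
\]
These random variables do not depend on the choice of basis. We have $s_{00}=p$ and $s_{ab}\le p\sigma^{-2}$.

\begin{lemma}\label{lem:ibp}
If $k-p\ge\eps^2n$, then
\[
\E[(k-t_1-1)s_{01}]\le rp,\qquad\E[(k-t_2-1)s_{10}]\le rp,\qquad t_1+t_2\le p+1 .
\]
\end{lemma}

\begin{proof}
Let $f=\frac12\log\det\cG$. For $i\le k$ and $j\le r$, rotate the $i$th column of $V_0$ toward the $j$th column of $V_1$, in the plane they span, by an angle $\varphi$. Let $\partial_{ij}$ denote differentiation in $\varphi$ at zero.

We have $\E\,\partial_{ij}^2f=0$. Indeed, invariance of Haar measure gives this identity for the smooth function $\frac12\log\det(\cG+\delta\cI)$, $\delta>0$. Its second derivative is bounded by $Cp\sigma^{-4}$, so Lemma \ref{lem:rough}(a) allows us to let $\delta\to0$.

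To compute $\partial_{ij}^2f$, keep the basis $X_\alpha$ fixed during the rotation. Up to an additive constant, $f$ is half the log-determinant of the Gram matrix $J(\varphi)$ of the rotated blocks $X_\alpha^{00}$. Let $y_{\alpha i}$ and $z_{\alpha j}$ be the columns of $X_\alpha^{00}$ and $X_\alpha^{01}$ at $\varphi=0$. Then
\[
J(\varphi)_{\alpha\beta}=\delta_{\alpha\beta}
+\sin\varphi\cos\varphi\,\big(\ip{y_{\alpha i}}{z_{\beta j}}+\ip{z_{\alpha j}}{y_{\beta i}}\big)
+\sin^2\varphi\,\big(\ip{z_{\alpha j}}{z_{\beta j}}-\ip{y_{\alpha i}}{y_{\beta i}}\big).
\]
Since $\partial_{ij}^2f=\frac12\tr J''(0)-\frac12\|J'(0)\|_F^2$, summation gives
\[
\sum_{i,j}\partial_{ij}^2f=ks_{01}-rp-I_1-I_2,
\]
where
\[
I_1=\sum_{\alpha,\beta,i,j}\ip{y_{\alpha i}}{z_{\beta j}}^2,\qquad
I_2=\sum_{\alpha,\beta,i,j}\ip{y_{\alpha i}}{z_{\beta j}}\ip{z_{\alpha j}}{y_{\beta i}} .
\]
The matrix $\sum_{\alpha,i}y_{\alpha i}y_{\alpha i}^*$ has norm $t_1$, so $I_1\le t_1s_{01}$. For $I_2$, put $K_{ij}=\sum_\alpha y_{\alpha i}z_{\alpha j}^*$. By orthonormality,
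\[
I_2=\sum_{i,j}\tr K_{ij}^2\le\sum_{i,j}\|K_{ij}\|_F^2
=\sum_{\alpha,\beta}\ip{X_\alpha^{00}}{X_\beta^{00}}\ip{X_\alpha^{01}}{X_\beta^{01}}=s_{01}.
\]
Taking expectations proves the first inequality. The second follows by transposition.

Finally, for unit vectors $x,y$ and any matrix $A$,
\[
|A^*x|^2+|Ay|^2\le\|A\|_F^2+\ip A{xy^*}^2 .
\]
Sum this over the orthonormal matrices $A=X_\alpha^{00}$, use Bessel's inequality, and maximize over $x,y$. This gives $t_1+t_2\le p+1$.
\end{proof}

Since $t_1\le p$, the lemma gives $\E s_{01}\le rp/(k-p-1)$. For $p$ entries of one row, equality holds by the formula for the mean of an inverse Wishart matrix. Our proof extends to arbitrary subspaces the integration by parts behind that formula \cite{Haf}. The bound $t_1+t_2\le p+1$ says that a subspace cannot be concentrated on a row and on a column at once. We now combine the three inequalities.

\begin{lemma}[Main lemma]\label{lem:main}
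Let $N$ be any subspace with $p\le(1-\eps)p_*$. Then

\emph{(a)} $\displaystyle\E\|W^Q\|_F^2\le\Big(1+\frac C{\sqrt r}\Big)\frac{p\,\xi^2}{k(k-p)}$;

\emph{(b)} with probability at least $1-Ce^{-cn/d^2}$,
\begin{equation}\label{good}
\sigma\ge\sigma_0\qquad\text{and}\qquad\|W^Q\|_F\le1-\eps/8 .
\end{equation}
\end{lemma}

\begin{proof}
Since $p_*\le k$, we have $k-p\ge\eps k\ge\eps^2n$. Thus Lemmas \ref{lem:rough}(a) and \ref{lem:ibp} apply.

Put $\Pi_U=UU^*-\theta I$ and $\Pi_V=VV^*-\theta I$. These are independent and centered, with squared Frobenius norm $n\theta(1-\theta)$. Their laws are invariant under orthogonal conjugation. This action is irreducible on the traceless symmetric matrices, a space of dimension $(n-1)(n+2)/2\ge n^2/2$. Therefore, for every fixed $A$,
\begin{equation}\label{var}
\E\ip A{\Pi_U}^2=\E\ip A{\Pi_V}^2\le\frac{2r}{n^2}\|A\|_F^2 .
\end{equation}

\textbf{A, bounding $s_{01}+s_{10}$.} Put $m=rp/k$, $u=s_{01}-m$ and $v=s_{10}-m$. We first show that the negative parts $u_-$ and $v_-$ are small.

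Condition on $U_0$, and let $Y_1,\dots,Y_p$ be an orthonormal basis of $\{U_0^*X:X\in N\}$. Let $K$ be the Gram matrix of the $Y_\alpha V_1$. The Gram matrix of the $Y_\alpha V_0$ is $I-K$, so $s_{01}=\tr K(I-K)^{-1}$. The convex function $x/(1-x)$ lies above its tangent at $\theta$. Hence
\[
u\ge\frac{\tr K-\theta p}{(1-\theta)^2}=\frac{\ip{\sum_\alpha Y_\alpha^*Y_\alpha}{\Pi_V}}{(1-\theta)^2}.
\]
The matrix $\sum_\alpha Y_\alpha^*Y_\alpha$ has Frobenius norm at most $p$. By \eqref{var}, $\E u_-\le Cp\sqrt r/n\le Cm/\sqrt r$. The same bound holds for $\E v_-$.

Next add the first two inequalities of Lemma \ref{lem:ibp} and use the third:
\[
k\,\E(u+v)\le\E\big[(t_1+1)(m+u)+(t_2+1)(m+v)\big]\le(p+3)\big(m+\E u_++\E v_+\big).
\]
Substituting $u_+=u+u_-$ and $v_+=v+v_-$ and rearranging, we obtain
\begin{equation}\label{stepA}
m+\E(u+v)\le\frac{km+(p+3)\E(u_-+v_-)}{k-p-3}\le\Big(1+\frac C{\sqrt r}\Big)\frac{rp}{k-p}.
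\end{equation}

\textbf{B, estimating the first inequality.} Define $\cH X=\cP_N(\Pi_UX\Pi_V)$ on $N$. We have $\Pi_U=(1-\theta)U_1U_1^*-\theta U_0U_0^*$, and similarly for $V$. Thus
\[
\tr(\cG^{-1}\cH)=\sum_\alpha\ip{X_\alpha}{\cH X_\alpha}=(1-\theta)^2s_{11}-\theta(1-\theta)(s_{01}+s_{10})+\theta^2p .
\]
With $g=(1-\theta)^2$, this reads
\begin{equation}\label{s11}
s_{11}=\frac rk(m+u+v)+g^{-1}\tr(\cG^{-1}\cH).
\end{equation}
We show that the last term is negligible in expectation.

Write $\cG$ and $\cH$ as $p\times p$ matrices in a fixed orthonormal basis $E_\alpha$ of $N$. Each entry of $\cH$ is a bilinear form in $(\Pi_U,\Pi_V)$ whose coefficient array has Euclidean norm one. Each entry of $\cG-g\cI-\cH$ equals
\[
-(1-\theta)\big(\ip{E_\alpha E_\beta^*}{\Pi_U}+\ip{E_\beta^*E_\alpha}{\Pi_V}\big).
\]
By independence and \eqref{var},
\[
\E\cH=0,\qquad\E\|\cH\|_F^2\le\frac{4p^2r^2}{n^4},\qquad\E\|\cG-g\cI\|_F^2\le\frac{Cp^2r}{n^2}.
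\]
Also $\|\cG-g\cI\|_F\|\cH\|_F\le p$ always. We split according to whether $\sigma\ge\sigma_0$, and use the Cauchy--Schwarz inequality and Lemma \ref{lem:rough}(a):
\begin{align*}
|\E\tr(\cG^{-1}\cH)|&=\big|\E\tr\big((\cG^{-1}-g^{-1}\cI)\cH\big)\big|
\le g^{-1}\,\E\big[\sigma^{-2}\|\cG-g\cI\|_F\|\cH\|_F\big]\\
&\le\frac{Cp^2r^{3/2}}{n^3}+Cpe^{-n/2}\le\frac C{\sqrt r}\cdot\frac{r^2p}{n^2}.
\end{align*}
Together with \eqref{stepA} and \eqref{s11}, this gives
\[
\E s_{11}\le\Big(1+\frac C{\sqrt r}\Big)\frac{r^2p}{k(k-p)}.
\]

By \eqref{wdef}, $w^2=\sum_\alpha\ip D{X_\alpha^{11}}^2$. Replace $(U,V)$ by $(UO,VO')$, where $O,O'$ are independent Haar matrices in $O(r)$. This changes neither the law of $(U,V)$ nor the space $T$. Since $\E\ip D{O^*AO'}^2=\xi^2\|A\|_F^2/r^2$, we obtain $\E w^2=\xi^2\,\E s_{11}/r^2$. This proves (a).

\textbf{C, estimating the second inequality.} The hypothesis $p(k+\xi^2)\le(1-\eps)k^2$ implies $p\xi^2\le(1-\eps)k(k-p)$. So (a) gives $\E w^2\le1-\eps/2$ whenever $r$ exceeds a constant $r_0$. If $r\le r_0$, it gives $\E w^2\le Cr_0d^2/n$. We may assume that $d^2/n$ is below a small constant, since otherwise (b) is trivial. In both cases $\E w\le1-\eps/4$.

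Take two points of $SO(n)^2$ at which $\sigma\ge\sigma_0$, and mark the second by primes. Let $\delta$ be the sum of the Frobenius distances between their components. For $X\in N$,
\[
\ip{Z'}X\le w\|U_0^*XV_0\|_F+d\delta\|X\|_F\le\Big(w+\frac{(w+d)\delta}{\sigma_0}\Big)\|U_0'^*XV_0'\|_F .
\]
Since $d\ge1$, the function $\min(w,1)$ is $Cd$-Lipschitz on $\{\sigma\ge\sigma_0\}$. Extend it to a $Cd$-Lipschitz function from $SO(n)^2$ to $[0,1]$. The extension has mean at most $1-\eps/4+e^{-n}$, and Lemma \ref{lem:conc} proves (b).
\end{proof}

For sparse errors we also need entrywise bounds. Put $\kappa=\gamma(Q)+\sqrt{(\log n)/n}$.

\begin{lemma}\label{lem:entries}
Fix a constant $\sigma_0>0$. With high probability, either $\sigma<\sigma_0$ or both of the following hold.

\emph{(a)} $\|Z+W^Q\|_\infty\le C\big(\xi\sqrt{\log n}+d\log^{3/2}n\big)/n$.

\emph{(b)} In the basis $(e_\omega)$, every entry of $\cP_\Gamma-(1-\theta)^2\cI$ has absolute value at most $C\kappa$.
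\end{lemma}

\begin{proof}
(a) We have $\ip{Z+W^Q}{e_\omega}=\ip Z{B_\omega}=\ip D{B_\omega^{11}}$, where
\[
B_\omega=e_\omega-\cG^{-1}\cP_N\cP_{T^\perp}e_\omega=\cP_Qe_\omega+\cG^{-1}\cP_N\cP_T\cP_Qe_\omega .
\]
Apply Lemma \ref{lem:rough}(b) to the $n^2$ fixed matrices $\cP_Qe_\omega$, and Lemma \ref{lem:rough}(c) to the last term. With high probability, $\sigma\ge\sigma_0$ then implies $\|B_\omega^{11}\|_F\le C\bar r/n$ for all $\omega$. If $r<\log n$, the Cauchy--Schwarz inequality and $\xi\le d\sqrt{\log n}$ prove (a).

Let $r\ge\log n$. Replace $(U,V)$ by $(UO,VO')$, with $O,O'$ independent Haar matrices in $SO(r)$. This leaves $B_\omega$ unchanged. With $A=B_\omega^{11}$, the entry becomes $\ip O{AO'D}$. The function $O'\mapsto\|AO'D\|_F$ is $d\|A\|_F$-Lipschitz and has second moment $\xi^2\|A\|_F^2/r$. Apply Lemma \ref{lem:conc} first in $O'$ and then in $O$. With probability at least $1-n^{-20}$,
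\[
|\ip O{AO'D}|\le C\sqrt{\frac{\log n}r}\cdot\frac{\xi+d\sqrt{\log n}}{\sqrt r}\,\|A\|_F .
\]
Since $\|A\|_F\le Cr/n$, a union bound proves (a).

(b) Put $N'=\cP_{T^\perp}N$, so that $\cP_\Gamma=\cP_{T^\perp}-\cP_{N'}$. By Lemma \ref{lem:conc}, all entries of $\Pi_U$ and $\Pi_V$ are $O(\sqrt{(\log n)/n})$ with high probability. The same is then true of $\cP_{T^\perp}-(1-\theta)^2\cI$.

It remains to bound the entries of $\cP_{N'}=\cP_{T^\perp}\cG^{-1}\cP_N\cP_{T^\perp}$. We have
\[
\|\cP_{N'}e_\omega\|_F\le\sigma^{-1}\|\cP_N\cP_{T^\perp}e_\omega\|_F .
\]
Distinct coordinates of $U_0U_0^*e_i$ have product of mean zero, as conjugation by a diagonal sign matrix shows. The same holds for $V$. So the second moment matrix of $\cP_{T^\perp}e_\omega$ is diagonal, with trace at most one, and
\[
\E\|\cP_N\cP_{T^\perp}e_\omega\|_F^2\le\gamma(Q).
\]
The norm on the left is $C$-Lipschitz on $SO(n)^2$. By Lemma \ref{lem:conc}, with high probability its square is at most $C\kappa$ for all $\omega$. This bounds the diagonal entries of $\cP_{N'}$, and hence all its entries.
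\end{proof}

The last lemma obtains \eqref{good} from $t(Q)$ instead of $p$.

\begin{lemma}\label{lem:load}
There is a constant $c_1>0$ such that the following holds. If $t(Q)\le(1-\eps)n$, $r\le c_1n/\log^2n$ and $d\le2$, then $\sigma^2\ge\eps/2$ and $\|W^Q\|_F\le1/2$ with high probability.
\end{lemma}

\begin{proof}
Realize the ranges of $U$ and $V$ as those of independent $n\times r$ matrices $G$ and $H$ with i.i.d.\ $\mathcal N(0,1/n)$ entries. Let
\[
\phi=\max\big\{\|\cP_N(GB^*+AH^*)\|_F:\ \|A\|_F^2+\|B\|_F^2\le1\big\}.
\]
Then $\phi^2$ is the norm of a quadratic form in $(A,B)$. The mean of this form is
\[
\frac1n\sum_\alpha\big(\|E_\alpha B\|_F^2+\|E_\alpha^*A\|_F^2\big),
\]
which has norm at most $t(Q)/n$.

For the fluctuation we use Gaussian decoupling. If $b$ is a bilinear map into a normed space and $g,g'$ are independent copies of a centered Gaussian vector, then
\[
\E\|b(g,g)-\E b(g,g)\|\le\E\|b(g,g)-b(g',g')\|\le2\,\E\|b(g,g')\|.
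\]
The last step rotates $(g,g')$ through $45^\circ$. In our case the decoupled form has four blocks. Each comes from inserting independent Gaussian matrices in two arguments of
\[
(A_1,A_2,A_3,A_4)\longmapsto\ip{A_1A_2^*}{\cP_N(A_3A_4^*)}.
\]
The coefficients of this form are $(\cP_N)_{xy,ij}\,\delta_{aa'}\delta_{bb'}$, with arguments indexed by $(x,a)$, $(y,a')$, $(i,b)$, $(j,b')$. A flattening that isolates one argument has norm at most $\sqrt{r\,t(Q)}$. The flattening $12|34$ has norm $r$. The remaining two have norm at most the Frobenius norm of $\cP_N$, which is $\sqrt p$. By Lemma \ref{lem:chaos},
\[
\E\phi^2\le\frac{t(Q)}n+\frac{C(\sqrt{rn}+\sqrt p)\log n}n\le1-\frac{3\eps}4
\]
if $c_1$ is small enough.

The function $\phi$ is $1$-Lipschitz in $(G,H)$, so $\phi\le\E\phi+o(1)$ with high probability. Since $r=o(n)$, the singular values of $G$ and $H$ are $1+o(1)$ with high probability. Each $X\in T$ is then an orthogonal sum $GB^*+AH^*$ with $\|A\|_F^2+\|B\|_F^2\le(1+o(1))\|X\|_F^2$. Hence
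\[
1-\sigma^2=\|\cP_N\cP_T\|^2\le(1+o(1))\phi^2\le1-\eps/2 .
\]
Finally, $w\le\sigma^{-1}\|\cP_NZ\|_F$. The function $\|\cP_NZ\|_F$ is $C$-Lipschitz and has second moment $p\xi^2/n^2=o(1)$. Lemma \ref{lem:conc} gives $w\le1/2$ with high probability.
\end{proof}

\section{Bounding parameters $p$ and $\tau$}

We first record the usual optimality condition, in a form close to those of \cite{GMWM,YWL,ZCCZ}. We then prove the threshold and solve it for $\tau$.

\begin{theorem}\label{thm:kkt}
Suppose that $N\cap T=\{0\}$, and that some $Y\in Q$ satisfies $\cP_TY=Z$ and $\|\cP_{T^\perp}Y\|<1$. Then $L_0$ is the unique solution of \eqref{low}. Suppose in addition that $\cP_\Gamma$ is injective on $\Omega$ and that
\[
\cP_\Omega Y=\lambda\sgn(S_0)+S_0/\tau,\qquad\|\cP_{\Omega^\perp}Y\|_\infty\le\lambda/2 .
\]
Then $(L_0,S_0)$ is the unique solution of \eqref{scp}.
\end{theorem}

\begin{proof}
A feasible perturbation $(H_L,H_S)$ has $H_L+H_S\in N$, so $\ip Y{H_L+H_S}=0$. By the subgradient inequality, it increases the objective by at least
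\[
(1-\|\cP_{T^\perp}Y\|)\,\|\cP_{T^\perp}H_L\|_*+\frac\lambda2\|\cP_{\Omega^\perp}H_S\|_1 .
\]
If this vanishes, then $H_L\in T$ and $H_S\in\Omega\cap(N+T)$. Thus $\cP_\Gamma H_S=0$, so $H_S=0$ and $H_L\in N\cap T=\{0\}$. For \eqref{low}, take $H_S=0$ throughout.
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $r\le(1-\eps)n$ and $\tau\in(0,\infty]$, and let $p_*$ and $d=1+\|L_0\|/\tau$ be as in \eqref{pstar}.

\emph{(a)} For every subspace $Q$ of codimension $p\le(1-\eps)p_*$, the matrix $L_0$ is the unique solution of \eqref{low} with probability at least $1-Ce^{-cn/d^2}$.

\emph{(b)} Let $\min\{(1+\eps)p_*,\,n-r+1\}\le p\le n$. Let $Q^\perp=\{xz^*:z\in F\}$, where $x$ is any unit vector and $F\subset\R^n$ is any subspace of dimension $p$. With probability at least $1-Ce^{-cp}-Ce^{-cn/d^2}$, the matrix $L_0$ does not solve \eqref{low}, and $(L_0,S_0)$ does not solve \eqref{scp} for any $S_0$ and $\lambda$.
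\end{theorem}

\begin{proof}
(a) On the event \eqref{good}, we have $N\cap T=\{0\}$ and $\|W^Q\|\le\|W^Q\|_F<1$. Apply Theorem \ref{thm:kkt} with $Y=Z+W^Q$.

(b) Move $L_0$ in the feasible direction $-xz^*$ and leave $S_0$ unchanged. The one-sided derivative of the objective is
\begin{equation}\label{deriv}
-\ip{DU^*x}{V^*z}+|U_0^*x|\,|V_0^*z| .
\end{equation}
It suffices to make this negative.

If $p>k$, some nonzero $z\in F$ has $V_0^*z=0$. Choose it independently of $U$. The first term of \eqref{deriv} is almost surely nonzero, so one of $\pm z$ works.

Now let $p\le k$. Then \eqref{deriv} is negative for some $z$ exactly when $w>1$. The subspace $[V_0,V_1]^*F$ is uniformly random, so we may realize it as the range of a standard Gaussian matrix with blocks $G_0\in\R^{k\times p}$ and $G_1\in\R^{r\times p}$. With $y=DU^*x$,
\[
w^2=\frac{y^*G_1(G_0^*G_0)^{-1}G_1^*y}{|U_0^*x|^2}
\ \overset{\text{law}}=\ \frac{|Dh|^2}{\chi_k^2}\cdot\frac{\chi_p^2}{\chi_{k-p+1}^2}.
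\]
Here $h\in\R^r$ is standard Gaussian and the four variables are independent. We used the classical law of Hotelling's statistic.

The inequalities $(1+\eps)p_*\le p\le k$ give $\xi^2\ge\eps k$ and $p\xi^2\ge k(k-p+\eps k)$. Fix a small constant $\delta>0$. Outside an event of the stated probability, Gaussian concentration gives
\[
|Dh|^2\ge(1-\delta)\xi^2,\quad\chi_p^2\ge(1-\delta)p,\quad\chi_k^2\le(1+\delta)k,\quad\chi_{k-p+1}^2\le k-p+\eps k/2 .
\]
Then
\[
w^2\ge\frac{(1-\delta)^2}{1+\delta}\cdot\frac{1+\eps}{1+\eps/2}>1
\]
if $\delta$ is small enough in terms of $\eps$.
\end{proof}

When $p>n-r$, the vector $z$ chosen above gives a line of matrices $L_0+s\,xz^*$ of rank at most $r$ with identical measurements. So no method can always tolerate more than $n-r$ losses, and nuclear norm minimization tolerates the fraction $1-r/n$ of this number.

Since \eqref{low} is invariant under left and right rotations, part (a) has a second reading. It holds for every fixed $L_0$, coherent or not, and every random $Q$ whose law is invariant under these rotations.

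We now add the errors.

\begin{theorem}\label{thm:pcp}
There are constants $c_0,C_0>0$ such that the following holds. Let $r\le(1-\eps)n$, and suppose that
\begin{equation}\label{params}
\max\Big\{\frac1n,\ \frac{C_0\,\xi^2\log n}{n^2}\Big\}\le\lambda^2\le\frac{c_0}{\rho n+\log n},\qquad
\tau\ge\max\Big\{\frac{\|\bar S\|_\infty}\lambda,\ \frac{\|L_0\|\log^2n}{\sqrt n}\Big\}.
\end{equation}
Then, for every subspace $Q$ with $p\le(1-\eps)p_*$ and $\gamma(Q)\le c_0/\log n$, the pair $(L_0,S_0)$ is the unique solution of \eqref{scp} with high probability.
\end{theorem}

\begin{proof}
We choose $C_0\ge1$ large and $c_0$ small. The constants $C$ below do not depend on them.

By \eqref{params}, $d\le2\sqrt n/\log^2n$. So \eqref{good} and the conclusions of Lemma \ref{lem:entries} hold with high probability. Fix such a pair $(U,V)$ and put $Y^L=Z+W^Q$. Then
\[
\|Y^L\|_\infty\le C\lambda/\sqrt{C_0}+C\lambda/\sqrt{\log n}\le\lambda/4 .
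\]
Since $\xi^2\ge r$, the hypotheses also give
\begin{equation}\label{small}
\rho\le c_0,\qquad\kappa\log n\le2c_0,\qquad\rho(\theta+\kappa)\log n\le3c_0 .
\end{equation}
We shall correct $Y^L$ on $\Omega$ by a matrix $W^S\in\Gamma$.

\textbf{A, enlarging the support.} Generate $\Omega$ by first drawing $\Lambda\sim\mathrm{Ber}(10\rho)$ and then keeping each position of $\Lambda$ with probability $1/10$. Put
\[
h_\omega=\lambda\sgn(\bar S_\omega)+\bar S_\omega/\tau-Y^L_\omega,\qquad
\zeta_\omega=\begin{cases}h_\omega,&\omega\in\Omega,\\-h_\omega/9,&\omega\in\Lambda\setminus\Omega,\\0,&\omega\notin\Lambda.\end{cases}
\]
Given $\Lambda$, the $\zeta_\omega$ are independent and centered, and $|\zeta_\omega|\le9\lambda/4$. This is a variant of the sign derandomization in \cite{CLMW}.

\textbf{B, properties of $\Lambda$.} By Lemma \ref{lem:entries}(b), the diagonal entries of $\cP_\Gamma$ are at least $\eps^2/2$. Its off-diagonal part $K$ has $\|K\|_\infty\le C\kappa$ and $\|K\|\le1$. Because $\cP_\Gamma$ is a projection,
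\[
|Ke_\omega|^2=(\cP_\Gamma)_{\omega\omega}-(\cP_\Gamma)_{\omega\omega}^2\le C(\theta+\kappa).
\]
Apply Lemma \ref{lem:tropp} with $q=20\log n$, and then \eqref{small} and Markov's inequality. With high probability $\|\cP_\Lambda K\cP_\Lambda\|\le C\sqrt{c_0}$. So $\cB=\cP_\Lambda\cP_\Gamma\cP_\Lambda$ is invertible on $\Lambda$, with $\|\cB^{-1}\|\le4/\eps^2$.

By Bernstein's inequality, with high probability also
\begin{equation}\label{cols}
\|\cP_\Lambda\cP_\Gamma e_\omega\|_F^2\le C\big(\rho(\theta+\kappa)+\kappa^2\log n\big)\le\frac{Cc_0}{\log n}\qquad\text{for all }\omega\notin\Lambda .
\end{equation}
In the same way, the row and column counts of $\Lambda$ and the sum $\sum_{\omega\in\Lambda}(\cP_{N'})_{\omega\omega}$ are at most $C(\rho n+\log n)$. Here $N'=\cP_{T^\perp}N$, and the last sum has mean $10\rho p$. Fix such a $\Lambda$.

\textbf{C, estimating the correction.} Put $W^S=\cP_\Gamma\cB^{-1}\zeta$, so that $\cP_\Lambda W^S=\zeta$. For $\omega\notin\Lambda$,
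\[
W^S_\omega=\ip{\cB^{-1}\cP_\Lambda\cP_\Gamma e_\omega}\zeta .
\]
By \eqref{cols} and Hoeffding's inequality, with high probability all these entries have absolute value at most $C\sqrt{c_0}\,\lambda\le\lambda/4$. On $\Lambda\setminus\Omega$ we have $|W^S_\omega|=|h_\omega|/9\le\lambda/4$.

For the operator norm, let $G$ be a standard Gaussian matrix. Since $\cP_\Gamma=\cP_{T^\perp}-\cP_{N'}$, Lemma \ref{lem:bvh} and step B give
\[
\E\|\cP_\Gamma\cP_\Lambda G\|\le\E\|\cP_\Lambda G\|+\E\|\cP_{N'}\cP_\Lambda G\|_F\le C\sqrt{\rho n+\log n}.
\]
With $q=20\log n$, we have
\[
(\E\|W^S\|^q)^{1/q}\le C\lambda\,(\E\|\cP_\Gamma\cB^{-1}\cP_\Lambda G\|^q)^{1/q}
\le C\lambda\,(\E\|\cP_\Gamma\cP_\Lambda G\|^q)^{1/q}\le C\lambda\sqrt{\rho n+\log n}.
\]
The first step uses symmetrization, the contraction principle and the comparison of random signs with Gaussians \cite{LT}. The second compares Gaussian covariances, using $\|\cB^{-1}\|\le C$. The third is Gaussian concentration. Thus $\|W^S\|\le C\sqrt{c_0}\le\eps/16$ with high probability.

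Now $Y=Y^L+W^S$ lies in $Q$ and satisfies $\cP_TY=Z$ and $\|\cP_{T^\perp}Y\|\le1-\eps/16$. It has the required values on $\Omega$, and its other entries are at most $\lambda/2$ in absolute value. Since $\cB$ is invertible and $\Omega\subset\Lambda$, the map $\cP_\Gamma$ is injective on $\Omega$. Theorem \ref{thm:kkt} applies.
\end{proof}

Neither condition on $Q$ can be substantially weakened. Take $x=n^{-1/2}(1,\dots,1)^*$ in Theorem \ref{thm:main}(b), so that the nuisance parameters are unknown column offsets. Then $\gamma(Q)\le1/n$, and hence $p_*$ is sharp in Theorem \ref{thm:pcp} as well.

For the condition on $\gamma(Q)$, fix $\rho\in(0,1)$. Let $N$ be spanned by the indicator matrices of $p\asymp n$ disjoint sets, each of $\lfloor\log n/(2\log(1/\rho))\rfloor$ positions. Then $\gamma(Q)=O(1/\log n)$. Each set lies in $\Omega$ with probability at least $n^{-1/2}$, so one of them does with probability tending to one. If $\bar S$ is a positive constant matrix, deleting the errors on that set is feasible and lowers the objective.

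The next theorem treats the standard weight $\lambda=n^{-1/2}$, a constant error density, and the full range $p\le C_pn$.

\begin{theorem}\label{thm:load}
For every $\eps$ and $C_p$ there is $c>0$ such that the following holds. Let $Q$ be any subspace with
\[
p\le C_pn,\qquad t(Q)\le(1-\eps)n,\qquad\gamma(Q)\le c/\log n .
\]
Let $r\le cn/\log^2n$, $\rho\le c$ and $\lambda=n^{-1/2}$. If
\[
\tau\ge\max\{\|L_0\|,\ \sqrt n\,\|\bar S\|_\infty\},
\]
then $(L_0,S_0)$ is the unique solution of \eqref{scp} with high probability.
\end{theorem}

\begin{proof}
Here $d\le2$ and $\xi^2\le4r$, so \eqref{params} holds for small $c$. Lemma \ref{lem:load} gives \eqref{good} with high probability, with $\sigma_0=\sqrt{\eps/2}$. The proof of Theorem \ref{thm:pcp} used the hypothesis $p\le(1-\eps)p_*$ only to obtain \eqref{good}, so it applies unchanged.
\end{proof}

If $t(Q)=n$, then $N$ contains all matrices $xz^*$, or all matrices $zx^*$, for some unit vector $x$. Recovery is then impossible, so the bound on $t(Q)$ is sharp. By contrast, a uniformly random $N$ with $p\le C_pn$ has $t(Q)=O(1)$ and $\gamma(Q)=O((\log n)/n)$ with high probability. The incoherence hypothesis of \cite{GMWM} forces $t(Q)\le\nu p/n$.

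Finally we solve the threshold for $\tau$. Let $p<(n-r)^2/n$. Since $\xi^2=r+2\|L_0\|_*/\tau+\|L_0\|_F^2/\tau^2$, the inequality $p<p_*$ is equivalent to $\tau>\tau_*(p)$, where
\begin{equation}\label{taustar}
\tau_*(p)=\frac{\|L_0\|_*+\sqrt{\|L_0\|_*^2+\Delta\|L_0\|_F^2}}\Delta,\qquad\Delta=\frac{(n-r)^2}p-n .
\end{equation}
Suppose that $p<(1-\eps)(n-r)^2/n$. With the probabilities stated in Theorem \ref{thm:main}, each $\tau\ge\tau_*(p/(1-\eps))$ makes \eqref{low} exact for any given $Q$, while each $\tau\le\tau_*(p/(1+\eps))$ fails for $p$ erased entries of one row. If $r=o(n)$ and $p/n$ tends to a limit in $(0,1)$, then
\[
\tau_*(p)=(1+o(1))\,\|L_0\|_F\sqrt{\frac p{n(n-p)}} .
\]
For $\tau$ of this order, both probabilities tend to one whenever $\|L_0\|_F/\|L_0\|\to\infty$.

\section{Conclusion}

For a low-rank matrix with random singular vectors, we found the sharp number of arbitrary linear measurements that strongly convex programming can afford to lose. The extremal loss is concentrated on one row, and the critical penalty parameter is \eqref{taustar}. The same threshold holds for principal component pursuit under the conditions of Theorem \ref{thm:pcp}. In the range $p=O(n)$, two checkable conditions replace the assumption of a random subspace.

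Two questions remain. At rank proportional to $n$, condition \eqref{params} allows an error density only of order $1/\log n$, and we have not determined the threshold at constant density. Also, in image alignment the subspace is computed from the data, and our results do not cover this dependence between $Q$ and $L_0$.

\end{document}
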